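# Asymptotically Minimax Experiments for Policy Learning under Biased Site Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized trials are often run at sites that do not represent the target population. We ask how such a trial should be run, and how well the best robust policy can be learned from it. We assume that sites are selected under $\Gamma$-biased sampling for a fixed $\Gamma>1$, that participants are i.i.d. within a site, and that outcomes lie in $[0,1]$ with site means bounded away from $0$ and $1$. For the max-min, max-min gain and minimax regret objectives, we find the asymptotic minimax excess loss, with its exact constant, over all sequential designs with $N$ participants and all decision rules. Without covariates it is
$$(0.1699\ldots+o(1))\Big(\frac{\kappa_\Gamma\log N}{\sqrt{2\pi e}\,N}\Big)^{1/2},$$
where $\kappa_\Gamma=(\Gamma-1)^2/\Gamma$ for the first two objectives and $\kappa_\Gamma=2(\Gamma-1)^3/\Gamma^2$ for the third. The result extends to finitely many strata with fixed budget shares. The core of the optimal design is to keep enrolling at a site while its $t$-statistic, computed against a quantile of the site effects, exceeds one. Designs fixed in advance lose a factor of order $\sqrt{\log\log N}$.

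## 1 Introduction

A practitioner who wants to learn a treatment policy often recruits sites, such as schools or clinics, and randomizes participants within each of them. Formally, a site has covariates $X$ and an unobserved type $U$, drawn from a study distribution $P$. These determine the distribution of the potential outcomes $(Y(0),Y(1))$ at the site. The policy $\pi:\mathcal X\to\{0,1\}$ is then deployed on sites drawn from a target distribution $Q$.

Sites that agree to host a trial can differ from those that do not, in ways that matter for the treatment effect [Allcott, 2015, Bell et al., 2016]. Lei, Sahoo and Wager [2023] cite this concern as a motivation for learning policies under $\Gamma$-biased sampling. Their model lets selection depend on each individual's potential outcomes. We impose the same bound on the selection of sites.

**Definition 1.** Let $\Gamma\ge1$. A target distribution $Q$ generates $P$ under *$\Gamma$-biased site selection* if $\Gamma^{-1}\le dQ_{U\mid X=x}/dP_{U\mid X=x}\le\Gamma$ for every $x$.

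The level at which selection acts matters. An individual is seen in one arm only, so an individual-level analysis must guard against the worst coupling of the two potential outcomes. Suppose that outcomes are binary and that every site has success rate $0.30$ under control and $0.38$ under treatment. The individual-level lower bound on the effect is already negative at $\Gamma=1.13$, where it equals $0.38/\Gamma-0.30\,\Gamma$. Under Definition 1, the target effect is $0.08$ for every $\Gamma$. Because a site is seen in both arms, the trial can reveal that effects are homogeneous.

This raises a design problem with two challenges. First, the robust policy depends on a tail of the distribution of site effects. Seeing the tail takes many sites, while deciding whether a site belongs to it takes many participants. Second, enrollment can respond to outcomes, so a claim of optimality must cover every way of opening, abandoning and revisiting sites.

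We make two contributions. We determine the best performance guarantee that any such trial can offer, to first order as $N\to\infty$, for each of the three objectives of Lei et al. [2023]. We also construct a design that attains it. The results hold for fixed $\Gamma>1$, finitely many strata and bounded outcomes (Assumption 1). They need no density or margin condition on the site effects. Our remainder terms vanish slowly, and we make no claim about performance at practical sample sizes.

Section 2 gives the model and the main results. Section 3 shows that enrollment rules are equivalent to reverse submartingales and states the inequality behind the lower bound. Section 4 describes the optimal design.

### 1.1 Related Work

The selection model goes back to Aronow and Lee [2013] and Sahoo et al. [2022]. Lei et al. [2023] identify the three robust policies and propose learning procedures for two of them, without rates or an analysis of design. Our identification lemma is their calculation applied to sites. For unbiased trials, the factor $0.1699\ldots$ is familiar from Hirano and Porter [2009], Stoye [2009] and Tetenov [2012].

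Our estimands are nested expectations with a kink. For such expectations, antithetic multilevel Monte Carlo attains error $\epsilon$ at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$ in general, and at cost $O(\epsilon^{-2})$ under margin conditions [Bujok et al., 2015, Giles and Goda, 2019, Giles and Haji-Ali, 2019]. Margin conditions exclude homogeneous effects, which is the case that a trial hopes to establish. We borrow the multilevel decomposition from these works. The preprint *Where curvature matters* [2027] studies the order of the adaptive minimax cost for a class of functionals that includes the mean absolute deviation from a median. Wang et al. [2022] study related functionals in infinite-armed bandits. We claim no priority for the order $\sqrt{\log N/N}$. Our contribution is the exact minimax value and the stopping boundary that attains it, neither of which was known to our knowledge.

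Lee and Valiant [2021] estimate the fraction of positive coins in a population with a known gap between positive and negative coins. They use stopping rules on the coin-tossing lattice and reduce fully adaptive lower bounds to one coin, and both ideas appear below. Unbiased estimation after such stopping is due to Girshick et al. [1946]. That $\sqrt n$ is the critical boundary for a finite expected exit time is classical [Blackwell and Freedman, 1964, Shepp, 1967]. Our sharp inequality uses the special-function method, as in Davis [1976]. Our quantile search adapts Agarwal et al. [2011], and Carpentier et al. [2026] obtained a rate without logarithmic factors for noisy one-dimensional convex minimization. We prove the variant that we need.

## 2 Identification and Minimax Loss

### 2.1 Robustness Set and Designs

**Assumption 1.** The set $\mathcal X$ is finite. Given $(X,U)$, the participants at a site have i.i.d. potential outcomes in $[0,1]^2$. Their means $\mu_0,\mu_1$ lie in $[\eta,1-\eta]$ for a known $\eta\in(0,1/2)$. The supply of sites, and of participants at each site, is unlimited.

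Let $\mathcal P$ be the set of all such study distributions, and let $\theta=\mu_1-\mu_0$ be the site effect. We fix a target covariate distribution $Q_X$. The robustness set consists of all $Q$ with this marginal that satisfy Definition 1. We also fix budget shares $\alpha_x>0$ that sum to one.

**Definition 2.** At each step, a *design* either opens a new site, drawn independently from $P_{U\mid X=x}$ for a chosen $x$, or returns to an open site. It assigns a new participant to an arm and observes the outcome. These choices may depend on all earlier data and on independent randomness. At most $\alpha_xN$ participants are enrolled in stratum $x$. A design is *prespecified* if the site and arm of every participant are chosen before any outcome is seen.

### 2.2 Objectives

As in Lei et al. [2023], policies are deterministic and unconstrained. The max-min objective is $\inf_Q\mathbb E_Q[Y(\pi(X))]$. The max-min gain objective is $\inf_Q\mathbb E_Q[Y(\pi(X))-Y(\pi_0(X))]$ for a baseline $\pi_0$. The minimax regret objective is $\sup_Q\max_{\pi'}\mathbb E_Q[Y(\pi'(X))-Y(\pi(X))]$.

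The *excess loss* $\mathcal L_P(\pi)$ is the gap between the objective at $\pi$ and its optimal value when $P$ is known. We study
$$\mathcal E_N=\inf_{\text{design},\,\hat\pi}\ \sup_{P\in\mathcal P}\mathbb E\,\mathcal L_P(\hat\pi).$$

Let $\beta=1/(\Gamma+1)$. For a bounded random variable $\vartheta$, define
$$R(a)=\mathbb E(a-\vartheta)_+-\beta a,\qquad \mathsf{lo}(\vartheta)=\Gamma^{-1}\mathbb E\vartheta-(\Gamma-\Gamma^{-1})\min_aR(a),\qquad \mathsf{up}(\vartheta)=-\mathsf{lo}(-\vartheta).\tag{1}$$
The function $R$ is the objective of Rockafellar and Uryasev [2000]. It is convex and $1$-Lipschitz, and its minimizers are the $\beta$-quantiles of $\vartheta$.

**Lemma 1.** *Under Assumption 1, $\mathcal L_P(\pi)=\sum_xQ_X(x)\,|\Delta(x)|\,\mathbb I\{\pi(x)\ne\mathbb I(\Delta(x)\ge0)\}$, where the contrast $\Delta(x)$ is computed given $X=x$ as follows.*

| Objective | Contrast $\Delta$ |
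|---|---|
| Max-min | $\mathsf{lo}(\mu_1)-\mathsf{lo}(\mu_0)$ |
| Max-min gain | $\mathsf{lo}(\theta)$ if $\pi_0(x)=0$, and $\mathsf{up}(\theta)$ if $\pi_0(x)=1$ |
| Minimax regret | $\mathsf{up}(\theta)_+-(-\mathsf{lo}(\theta))_+$ |

*The last contrast has the same sign as $\mathsf{lo}(\theta)+\mathsf{up}(\theta)$ and no larger absolute value.* Proof in Appendix B.3.

### 2.3 Results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, so that $\varphi(1)=1/\sqrt{2\pi e}$. Let $c_*=\max_{u>0}u\Phi(-u)=0.1699\ldots$, and set
$$\kappa_\Gamma=\begin{cases}(\Gamma-1)^2/\Gamma&\text{for max-min and max-min gain},\\ 2(\Gamma-1)^3/\Gamma^2&\text{for minimax regret}.\end{cases}$$

**Theorem 2.** *Let Assumption 1 hold, and fix $\Gamma>1$, $Q_X$ and the shares $\alpha_x$. For each of the three objectives, as $N\to\infty$,*
$$\mathcal E_N=(1+o(1))\;c_*\sum_{x}Q_X(x)\Big(\frac{\kappa_\Gamma\log N}{\sqrt{2\pi e}\;\alpha_xN}\Big)^{1/2}.$$
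Proof in Appendix B.8.

The least favorable distributions have binary outcomes and nearly homogeneous sites. Most of the difficulty comes from deviations from a quantile that are spread over many orders of magnitude. The ratio of the two values of $\kappa_\Gamma$ is $2(\Gamma-1)/\Gamma$, so the minimax regret policy is the hardest to learn exactly when $\Gamma>2$.

The same analysis gives the minimax risk for reporting the sensitivity bound itself.

**Theorem 3.** *Let Assumption 1 hold with a single stratum, and fix $\Gamma>1$. Then*
$$\inf_{\text{design},\,\hat\Delta}\ \sup_{P\in\mathcal P}\mathbb E\big(\hat\Delta-\mathsf{lo}(\theta)\big)^2=(1+o(1))\,\frac{(\Gamma-1)^2}{\Gamma}\cdot\frac{\log N}{\sqrt{2\pi e}\,N}.$$
Proof in Appendix B.8.

Responding to outcomes is necessary for the rate in Theorem 2.

**Theorem 4.** *In the setting of Theorem 2, the minimax excess loss over prespecified designs is of exact order $(\log N\log\log N/N)^{1/2}$.* Proof in Appendix B.9.

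## 3 Equivalence

We first turn each site into a coin. Assign $W\sim\text{Bernoulli}(1/2)$, observe $Y$, and draw $Z\in\{-1,1\}$ with conditional mean $(2W-1)(2Y-1)$. Then $Z$ has mean $\theta$. Using only arm $w$, with conditional mean $2Y-1$, gives mean $2\mu_w-1$. Either way, each participant is one flip of a coin whose bias $\vartheta$ lies in $I_0=[2\eta-1,1-2\eta]$.

Write $S_n=Z_1+\dots+Z_n$ and $\bar Z_n=S_n/n$. The number of flips $T$ of a coin is a possibly randomized stopping time. Conditional expectations of earlier flips given $S_n$ do not depend on $\vartheta$.

**Lemma 5.** *Functions $r_n$, $n\ge0$, with values in $[0,1]$ satisfy $r_n(S_n)=\mathbb P(T>n\mid S_n)$ for some stopping time $T$ if and only if*
$$r_{n+1}(S_{n+1})\le\mathbb E[r_n(S_n)\mid S_{n+1}]\quad\text{for all }n.\tag{2}$$
Proof in Appendix B.4.

This equivalence suggests the optimal rule. Informally, the contribution of a coin at distance $v$ from a threshold $a$ can be estimated with second moment one if the coin is retained with probability $v^2$. The unbiased estimate of $v^2$ is
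$$V_{2,n}=(\bar Z_n-a)^2-\frac{1-\bar Z_n^2}{n-1}.$$
Its positive part satisfies (2) by Jensen's inequality, and it is positive exactly when the $t$-statistic exceeds one in absolute value. Now follow only one side of $a$. A fair coin at the threshold then survives $n$ flips with probability about $n^{-1}\int_1^\infty(y^2-1)\varphi(y)\,dy=\varphi(1)/n$. Summing over $n$ gives the factor $\varphi(1)\log N$.

The next inequality is the reason that no rule is cheaper. It bounds the likelihood ratio that a stopping rule can accumulate over all scales by its expected duration.

**Theorem 6.** *Let the coin be fair, and let $b,\gamma>0$. There are constants $C_b$ and $n_0=n_0(b,\gamma)$ such that every bounded stopping time $T$ satisfies*
$$\mathbb E\Big[T\cosh\frac{bS_T}{\sqrt T}\Big]+\mathbb E\sum_{n<T}\cosh\frac{bS_n}{\sqrt{n+1}}\le C_b\,\mathbb ET,\tag{3}$$
$$\mathbb E\sum_{n<T}\cosh\frac{bS_n}{\sqrt{n+n_0}}\le(1+\gamma)\,\frac{(b^2+1)e^{b^2/2}}{2\varphi(1)}\,\mathbb ET.\tag{4}$$
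*The first integrand in (3) is zero when $T=0$.* Proof in Appendix B.5.

## 4 End-to-End Policy Learning via the $t$-Statistic Rule

We work in one stratum with budget $N$, and write
$$L=\log N,\qquad \varepsilon=\sqrt{L/N},\qquad M=(\log L)^2,\qquad t_n=\sqrt{M/n}.$$
Call an integer *dyadic* if it is a power of two.

### 4.1 The Rule at One Site

Fix a threshold $a\in I_0$ and a side $\sigma\in\{-1,1\}$. Let $x_n=\sigma(\bar Z_n-a)$ and $v=\sigma(\vartheta-a)$. We approximate $x_+$ by the ramp $\rho_t(x)=\min\{x,2(x-t)\}_+$, which is zero below $t$ and equals $x$ above $2t$. For dyadic $n$, define
$$B_n=\rho_{t_n}(x_n),\qquad D_n=B_n-\mathbb E[B_{n/2}\mid S_n],\qquad D_n^{\rm in}=D_n\,\mathbb I\{t_n/2\le x_n\le4t_n\}.$$
The means of the $D_n$ telescope, and $|\mathbb E_\vartheta B_n-v_+|\le3t_n$.

Let $V_{k,n}$ be the average of the products of $k$ distinct terms among $Z_1-a,\dots,Z_n-a$. For $k=2$ this agrees with Section 3. Newton's identities give $V_{4,n}=x_n^4+O(x_n^2/n+n^{-2})$. Hence, for a universal constant $C_1$,
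$$x_n^4/2-C_1/n^2\le V_{4,n}\le2x_n^4+C_1/n^2.\tag{5}$$

A *block* is a pair of dyadic integers $M^3\le n'<n''\le N$. Its retention probabilities are
$$r_n=\Big(V_{2,n}+M^{-2}\big(C_1/n-nV_{4,n}\big)\Big)_+\mathbb I\{x_n>0\},\qquad n'\le n\le n''.\tag{6}$$
We set $r_n=M^2/n'$ for $n<n'$ and $r_n=0$ for $n>n''$. The term with $M^{-2}$ moves the lower boundary by $o(1)$ on the $t$ scale. Its purpose is to release a site once the $t$-statistic is of order $M$. The site reports the score
$$\xi=\sum_{n'<n\le n'',\ n\text{ dyadic}}\mathbb I\{T>n\}\,D_n^{\rm in}/r_n.$$

**Lemma 7.** *For large $N$, these probabilities define a stopping time $T\le n''+1$, with $\mathbb E_\vartheta\xi=\sum_n\mathbb E_\vartheta D_n^{\rm in}$ and $|\xi|\le C/t_{n''}$. Uniformly over blocks, sides and $a,\vartheta\in I_0$,*
$$\mathbb E_\vartheta\xi^2\le z(v)+o(1),\qquad \mathbb E_\vartheta T\le\varphi(1)\log(n''/n')\,\mathbb I\{v^2\le1/n'\}+o(L).$$
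*Here $z(v)=(\rho_{t_{n''}}(v)-\rho_{t_{n'}}(v))/v\in[0,1]$ for $v>0$, and $z(v)=0$ otherwise.* Proof in Appendix B.6.

### 4.2 The Full Design

The design has three stages, and the first two are meant to use $o(N)$ participants.

1. Locate the quantiles in (1), and estimate the terms that the block scores do not cover.
2. Divide the range of site sizes into blocks. Use a pilot to estimate the second moment and the cost of each block score, on both sides of each quantile.
3. For each block, pick the side with the smaller second moment. Spend the remaining budget on these scores by Neyman allocation.

The policy treats if the estimated contrast is nonnegative.

**Theorem 8.** *Fix $\Gamma>1$ and $\gamma_0>0$, and let the coin biases have any law $G$ on $I_0$. Let $\Delta'$ be $\mathsf{lo}(\vartheta)$ or $\mathsf{lo}(\vartheta)+\mathsf{up}(\vartheta)$, and let $\kappa_\Gamma$ take its first or second value, respectively. There is a design with at most $N$ flips and an estimator such that $\hat\Delta-\Delta'=\Sigma+\mathcal R$, where, uniformly in $G$:*

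- *$\mathbb E\mathcal R^2=o(\varepsilon^2)$;*
- *given the first two stages, $\Sigma$ is a sum of independent centered terms bounded by $C\varepsilon/M$, with total variance $s^2\le C\varepsilon^2$;*
- *$\mathbb P\{s^2>(1+\gamma_0)\varphi(1)\kappa_\Gamma\varepsilon^2\}\to0$.*

Proof in Appendix B.7.

## A Standard Results

**Concentration.** The mean of $k$ draws from values in $[-1,1]$, taken with or without replacement, deviates from its expectation by more than $u$ with probability at most $2e^{-ku^2/2}$ [Hoeffding, 1963]. For $k$ i.i.d. variables in $[0,B]$ with mean at most $2$, Bernstein's inequality bounds this probability by $2e^{-cku^2/B}$ when $u\le1$.

**Snell envelope.** A bounded adapted process $(Y_n)_{n\le N}$ is dominated by a supermartingale that starts at $\sup_{T\le N}\mathbb EY_T$. A nonnegative supermartingale that starts at one reaches level $y$ with probability at most $1/y$.

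**Gaussian limits** [van der Vaart, 1998, Chapters 6, 8 and 9]. Suppose that for each $u\in\mathbb R$, the likelihood ratio of parameter $u$ to parameter $0$ is $\exp(uW_N-u^2/2+o(1))$, where $W_N\Rightarrow\mathcal N(0,1)$ under $0$. Then each $u$ is contiguous to $0$. Any test between $\pm u$ has average error at least $\Phi(-|u|)-o(1)$. Any estimator satisfies $\lim_{B\to\infty}\liminf_N\sup_{|u|\le B}\mathbb E_u\min\{(\hat u-u)^2,B\}\ge1$.

## B Proofs of Main Results

### B.1 Notation

Throughout, $N$ is large. The constants $c,C$ may depend on $\Gamma$, $\eta$ and parameters that are held fixed as $N\to\infty$. They never depend on the unknown distribution. Let $\beta_*=\beta$ for the first two objectives and $\beta_*=\min\{2\beta,1-2\beta\}$ for minimax regret. Then
$$\kappa_\Gamma=(\Gamma-\Gamma^{-1})^2\beta_*(1-\beta_*).\tag{7}$$

We now define the least favorable family. Fix $\omega\in(1-2\beta_*,1)$, and put
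$$A=1-\omega^2,\qquad \underline t=L^2/\sqrt N,\qquad \bar t=1/L,\qquad \ell=\log(\bar t/\underline t)\sim L/2.$$
Let $H$ be the symmetric law with an atom of mass $\omega$ at zero for which $F(t)=H(|\vartheta|\le t)$ satisfies
$$F(t)^2=\omega^2+A\log(t/\underline t)/\ell,\qquad \underline t\le t\le\bar t.$$
Let $\nu(d\vartheta)=d\vartheta/(2\ell\vartheta^2)$ on $\underline t\le|\vartheta|\le\bar t$. On this set, let $g=d\nu/dH=2F(|\vartheta|)/(A|\vartheta|)$, and let $g(0)=-\nu(\mathbb R)/\omega$.

Then $\int g\,dH=0$ and $|g|\le C/\underline t$. For $h=o(\underline t)$, the measure $H_h=(1+hg)H$ is a symmetric probability law with
$$H_h(\{0\})=\omega+o(1),\qquad \mathbb E_{H_h}|\vartheta|=\mathbb E_H|\vartheta|+h.\tag{8}$$
Let $\psi_n=\mathbb E_H[g(\vartheta)\mid Z_1,\dots,Z_n]$. For $n$ flips of one coin, the likelihood ratio of $H_h$ to $H$ is $1+h\psi_n$.

### B.2 Technical Lemmas

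**Lemma 9.** *For any $M\ge1$ and dyadic $n\ge2$, we have $|D_n|\le Ct_n$ and*
$$|D_n-\rho_{t_n}(x_n)+\rho_{t_{n/2}}(x_n)|\le C/\sqrt n,\qquad |D_n-D_n^{\rm in}|\le Ct_ne^{-cM}.$$
*If $v\notin[t_n/4,5t_n]$, then $\mathbb P_\vartheta(t_n/2\le x_n\le4t_n)\le2e^{-cM}$.* Proof in Appendix C.1.

**Lemma 10.** *Let $\zeta\in[1/N,1/2]$ and $\delta\in(0,1/2]$. A prespecified design with $CL\log L\,\zeta^{-2}\log(1/\delta)$ flips yields an estimate of $\mathsf{lo}(\vartheta)$ with mean squared error at most $C\zeta^2$. It also yields an interval $I\subset I_0$, with middle half $I^{\rm mid}$, such that*
$$\mathbb E\big(\min\nolimits_IR-\min R\big)^2\le C\delta\zeta^2,\qquad \mathbb E\big(\max\nolimits_{I^{\rm mid}}R-\min\nolimits_IR\big)^2\le C\zeta^2.$$
Proof in Appendix C.2.

**Lemma 11.** *A design with $o(N)$ flips yields $\hat a\in I_0$ with $\mathbb E(R(\hat a)-\min R)^2\le C\varepsilon^2/M^2$.* Proof in Appendix C.3.

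**Lemma 12.** *Fix $\gamma>0$, and let $\iota=(1+\gamma)/(2\varphi(1)A\ell)$. For large $N$, every bounded stopping time satisfies $\mathbb E_H\psi_T^2\le\iota\,\mathbb E_HT$. For every nonrandom $n$, $\mathbb E_H\psi_n^2\le Cn/(\ell\log\ell)$.* Proof in Appendix C.4.

### B.3 Proof of Lemma 1

Let $w\in[\Gamma^{-1},\Gamma]$ have mean one. For every $a$,
$$\mathbb E[w\vartheta]=a+\mathbb E[w(\vartheta-a)]\ge a+\Gamma^{-1}\mathbb E(\vartheta-a)_+-\Gamma\,\mathbb E(a-\vartheta)_+=\Gamma^{-1}\mathbb E\vartheta-(\Gamma-\Gamma^{-1})R(a).$$
Equality holds when $a$ is a $\beta$-quantile and $w$ equals $\Gamma$ below $a$, $\Gamma^{-1}$ above $a$, and a suitable constant at $a$. So the target mean ranges over $[\mathsf{lo}(\vartheta),\mathsf{up}(\vartheta)]$.

The robustness set places separate constraints on each stratum, so all three objectives separate across strata. This gives the first two rows. The worst-case regret in a stratum is $\mathsf{up}(\theta)_+$ under control and $(-\mathsf{lo}(\theta))_+$ under treatment, which gives the third. The last claim follows by checking the cases in which the interval lies above zero, lies below zero, or contains zero. ∎

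### B.4 Proof of Lemma 5

Flip $n+1$ is independent of the first $n$ flips and of the decisions based on them. Hence $\mathbb P(T>n\mid S_{n+1})=\mathbb E[r_n(S_n)\mid S_{n+1}]$, and (2) is necessary.

Conversely, start with probability $r_0$. After flip $n+1$, continue with probability $r_{n+1}/\mathbb E[r_n\mid S_{n+1}]$, where $0/0=0$. The same identity and induction show that this rule has the required probabilities. ∎

### B.5 Proof of Theorem 6

For a function $\Psi(t,x)$, define its *drift* as $\frac12\Psi(t+1,x+1)+\frac12\Psi(t+1,x-1)-\Psi(t,x)$.

*Proof of (3).* Take $\Psi=t(\cosh(bx/\sqrt t)-1)$ for $t\ge1$, and let $y=|x|/\sqrt{t+1}$. We have $(t+1)\cosh(b/\sqrt{t+1})\le t+C_b$ and $|x|/\sqrt t\ge y+y/(3t)$. By convexity of $\cosh$, the drift is at most
$$C_b\cosh(by)-\tfrac b3\,y\sinh(by)\le C_b'-\cosh(by).$$
Optional stopping from $(1,0)$ gives
$$\mathbb E\Psi(T+1,S_T)+\mathbb E\sum_{n<T}\cosh\frac{bS_n}{\sqrt{n+2}}\le C_b'\,\mathbb ET.$$
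Applying this with $2b$ in place of $b$ proves (3).

*Proof of (4).* Fix $Y>1$, let $s(y)=\cosh(b\min\{|y|,Y\})$, and put
$$\bar s=\frac1{\varphi(1)}\int_1^\infty s(y)(y^2-1)\varphi(y)\,dy\le\frac{(b^2+1)e^{b^2/2}}{2\varphi(1)}.$$
This is a weighted average of $s$ over $[1,\infty)$. So $f=\bar s-s$ is nonincreasing in $|y|$ and nonnegative on $[-1,1]$. The function $J(y)=\int_1^y(z^2-1)\varphi(z)f(z)\,dz$ first rises and then falls to zero, so $J\ge0$.

Define an even function $k\ge0$ by $k=0$ on $[-1,1]$ and
$$k(y)=(y^2-1)\int_1^y\frac{2J(z)}{(z^2-1)^2\varphi(z)}\,dz,\qquad y>1.$$
The integrand extends smoothly to $z=1$, so $k'$ is locally Lipschitz on $\mathbb R$. Differentiation gives $k+\frac12(k''-yk')=f$ for $|y|>1$. Therefore
$$k+\tfrac12(k''-yk')\le f\quad\text{almost everywhere}.\tag{9}$$
For $y\ge Y$ we have $J(y)=-f(Y)y\varphi(y)$, and so $k(y)=k_0(y^2-1)+f(Y)$ for a constant $k_0$.

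Now take $\Psi(t,x)=t\,k(y)$ with $y=x/\sqrt t$, and let $t$ be large. There are two cases.

- If $|y|\ge Y+2$, then $\Psi=k_0(x^2-t)+f(Y)t$ at all three points that enter the drift. The drift is exactly $f(y)$.
- If $|y|<Y+2$, we use $\Psi_t=k-yk'/2$ and $\Psi_{xx}=k''$. The drift is an average of $\Psi_t$ plus half an average of $\Psi_{xx}$, taken over points whose $y$-values are within $o(1)$ of $y$. By (9) and the continuity of $f,k,k'$, it is at most $f(y)+o(1)$, uniformly as $t\to\infty$.

Since $\Psi\ge0$ and $\Psi(n_0,0)=0$, optional stopping gives
$$\mathbb E\sum_{n<T}s\big(S_n/\sqrt{n+n_0}\big)\le(\bar s+o(1))\,\mathbb ET\quad\text{as }n_0\to\infty.$$
Finally, $\cosh(by)-s(y)\le2e^{-Y}\cosh((b+1)y)$. By (3), this difference contributes at most $2e^{-Y}C_{b+1}\mathbb ET$. Choose $Y$ large and then $n_0$ large. ∎

### B.6 Proof of Lemma 7

*Validity.* Let $\tilde r_n$ be the expression inside the positive part in (6). Each $V_{k,n}$ is a U-statistic, and hence a reverse martingale. By (5),
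$$\mathbb E[\tilde r_n\mid S_{n+1}]-\tilde r_{n+1}=M^{-2}\Big(\frac{C_1}{n(n+1)}+V_{4,n+1}\Big)\ge0.$$
Also by (5),
$$x_n^2-\frac2n-\frac{2nx_n^4}{M^2}\le\tilde r_n\le x_n^2-\frac{1-\bar Z_n^2}{n}+\frac{2C_1}{M^2n}-\frac{nx_n^4}{2M^2}.\tag{10}$$
Since $a\in I_0$, the upper bound is negative when $|x_n|\le2/n$. So $r_{n+1}>0$ implies $x_{n+1}>2/(n+1)\ge|x_{n+1}-x_n|$, and thus $x_n>0$. Jensen's inequality now gives (2) within the block.

The upper bound in (10) also shows that $r_n\le M^2/n$, and that $r_n=0$ unless $x_n\le CM/\sqrt n$. The first of these facts gives (2) at the start of the block, so Lemma 5 applies.

*Moments.* On the window $t_n/2\le x_n\le4t_n$, (10) gives $r_n\ge(1-40/M)x_n^2>0$. This proves the formula for the mean. With Lemma 9, it also gives $|\xi|\le\sum_nC/t_n\le C/t_{n''}$. By Minkowski's inequality,
$$\|\xi\|_2\le\sum_n\big(\mathbb E_\vartheta[(D_n^{\rm in})^2/r_n]\big)^{1/2}\le(1+o(1))\sum_n\|D_n^{\rm in}/x_n\|_2.$$
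The function $z_n(x)=(\rho_{t_n}(x)-\rho_{t_{n/2}}(x))/x$, taken to be zero for $x\le t_n$, is nonnegative and $C/t_n$-Lipschitz. For the boundedly many $n$ with $v\in[t_n/4,5t_n]$, Lemma 9 bounds the summand by $z_n(v)+C/\sqrt M$. For the other $O(L)$ values of $n$, it bounds the summand by $Ce^{-cM}$. Since $\sum_nz_n=z\le1$ and $Le^{-cM}\to0$, we get $\mathbb E_\vartheta\xi^2\le z(v)+o(1)$.

*Cost.* We have $\mathbb E_\vartheta T=M^2+\sum_{n=n'}^{n''}\mathbb E_\vartheta r_n$. We split the sum into three ranges.

- Let $nv^2\le1/M$. This range is empty unless $v^2\le1/n'$. Here $\sqrt n\,x_n$ is asymptotically $\mathcal N(0,1-a^2)$ with bounded fourth moment, and $\bar Z_n-a\to0$. Both hold uniformly because $n\ge M^3$. By (10), $n\,\mathbb E_\vartheta r_n\le(1-a^2)\varphi(1)+o(1)$.
- Let $1/M<nv^2\le M^3$. The bound $r_n\le M^2/n$ gives a total of $O(M^2\log M)$.
- Let $nv^2>M^3$. Hoeffding's inequality gives $\mathbb P_\vartheta(r_n>0)\le2e^{-cM^3}$, so the total is $o(1)$.

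Adding the three ranges proves the claim. ∎

### B.7 Proof of Theorem 8

Fix a large integer $K$ and then a small $\gamma>0$. Different parts of the design use different coins.

*Step 1: thresholds.* Lemma 10 with $\zeta=M\varepsilon$ and $\delta=1/2$ gives a fallback estimate of $\Delta'$ with mean squared error $CM^2\varepsilon^2$, at cost $o(N)$.

Apply Lemma 11 to $\vartheta$ to get a threshold $a_1$. If $\Delta'=\mathsf{lo}+\mathsf{up}$, also apply it to $-\vartheta$ and change the sign of the output to get $a_2$. Let $E$ be the sum of the optimization errors, so that $\|E\|_2\le C\varepsilon/M$. By (1), up to a known constant and an error $O(E)$, the target equals a known multiple of $\mathbb E\vartheta$ minus $(\Gamma-\Gamma^{-1})\mathbb Ef(\vartheta)$, where
$$f(\vartheta)=(a_1-\vartheta)_+\qquad\text{or}\qquad f(\vartheta)=(a_1-\vartheta)_+-(\vartheta-a_2)_+.$$
We condition on the thresholds from now on.

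*Step 2: decomposition.* Let $n_*$ be the largest dyadic integer with $t_{n_*}\ge M\varepsilon$. Let $n^\dagger$ be the smallest with $t_{n^\dagger}\le\varepsilon/M$. With one threshold, let $n_0$ be the smallest dyadic integer that is at least $M^3$. With two, require also $5t_{n_0}\le|a_1-a_2|$, and set $n_0=n_*$ if no such integer is below $n_*$.

Choose dyadic $n_0\le n_1\le\dots\le n_K=n_*$ with $\log(n_k/n_{k-1})\le L/K+1$. Let $\xi_{jk\sigma}$ be the score of block $(n_{k-1},n_k)$ at threshold $a_j$ and side $\sigma$. An empty block has score and cost zero.

For each threshold and side,
$$\mathbb Ev_+=\mathbb EB_{n_0}+\sum_{k=1}^K\big(\mathbb EB_{n_k}-\mathbb EB_{n_{k-1}}\big)+\sum_{n_*<n\le n^\dagger}\mathbb ED_n+O(\varepsilon/M).$$
Write $B_n^\pm$ for the two sides, and let $d_n=B_n^+-B_n^--(\bar Z_n-a)$, so that $|d_n|\le t_n$. Changing the side in block $k$ changes its summand by $\pm(\mathbb Ed_{n_k}-\mathbb Ed_{n_{k-1}})$. Hence, for any choice of sides, $\mathbb Ef$ is a signed sum of the $\mathbb E\xi_{jk\sigma}$, an error $O(\varepsilon/M)$, and the means of two groups of statistics.

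The first group consists of a single flip, the $d_{n_k}$, the $O(\log M)$ increments $D_n$ with $n>n_*$, and a coarse term. With one threshold, the coarse term is $B_{n_0}^-$. With two, it is $B^-_{n_0}(a_1)-B^+_{n_0}(a_2)-(a_1-\bar Z_{n_0})$, which is bounded by $|a_1-a_2|+2t_{n_0}$. By the choice of $n_0$, every statistic in this group uses some number $n\le n^\dagger$ of flips and is bounded by $CMt_n$. We average it over $\lceil M^6t_n^2/\varepsilon^2\rceil$ coins. This has error $O(\varepsilon/M^2)$ in $L^2$ and cost $O(M^7/\varepsilon^2)$.

The second group consists of the $O(L)$ statistics $D_n-D_n^{\rm in}$ with $n\le n_*$. We average each over $\lceil t_n^2/(L\varepsilon^2)\rceil$ coins. The total cost is $O(M/\varepsilon^2)$. By Lemma 9, the total variance is $O(L^2e^{-cM}\varepsilon^2)$.

Since $N=L/\varepsilon^2$, both groups are estimated, for all choices of sides, with error $o(\varepsilon)$ in $L^2$ and cost $o(N)$.

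*Step 3: allocation.* Run $\lceil1/(M\varepsilon^2)\rceil$ pilot copies of each score. Let $\hat p$ and $\hat c$ be the averages of $\xi^2$ and $T/L$. We have $\xi^2\le C/(M\varepsilon)^2$ and $T\le2/(M\varepsilon^2)$. By Bernstein's inequality, all these averages are within $\gamma$ of their means with probability $1-O(1/L)$. Call this the good event. On it, the pilot costs $O(N/M)$.

For each $(j,k)$, choose the side with the smaller $\hat p$. Set $\tilde p=\min\{\hat p+\gamma,2\}$, $\tilde c=\min\{\hat c+\gamma,2\}$ and $\mathsf S=\sum_{j,k}(\tilde p_{jk}\tilde c_{jk})^{1/2}$. Average the chosen score over
$$J_{jk}=\Big\lceil(1-\gamma)\,\varepsilon^{-2}(\tilde p_{jk}/\tilde c_{jk})^{1/2}/\mathsf S\Big\rceil$$
new copies. Let $\Sigma$ be the centered contribution of these averages to the estimator. We always have $J_{jk}\asymp\varepsilon^{-2}$, which gives the second claim of the theorem. On the good event,
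$$s^2\le(\Gamma-\Gamma^{-1})^2\varepsilon^2\mathsf S^2/(1-\gamma).\tag{11}$$

On the good event, the cost of this stage has mean at most $(1-\gamma)N+O(L)$ and variance $O(n_*N)=O(N^2/L)$. If the budget runs out, we stop and report the fallback. Given Step 1, this has probability $O(1/L)$. Since $M^2/L\to0$ and $\mathbb E\Sigma^4=O(\varepsilon^4)$, the switch changes the estimator by $o(\varepsilon)$ in $L^2$. This proves the first claim.

*Step 4: the constant.* Let $z_{jk\sigma}$ be the function $z$ of Lemma 7 for the score $\xi_{jk\sigma}$. Define
$$p_{jk}=\min_\sigma\mathbb E_G\,z_{jk\sigma},\qquad P_{jk}=\sum_{i\le k}p_{ji},\qquad m_j=G(|\vartheta-a_j|\le2t_{n_0}).$$
If $n_0=n_*$, then $\Sigma=0$. Otherwise these neighborhoods are disjoint, so $\sum_jm_j\le1$.

The functions $z_{ji\sigma}$ with $i<k$ sum, over $i$ and $\sigma$, to at most one. They vanish unless $t_{n_{k-1}}<|\vartheta-a_j|<2t_{n_0}$. Hence
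$$G\big((\vartheta-a_j)^2\le1/n_{k-1}\big)\le m_j-2P_{j,k-1},$$
and likewise $2P_{jK}\le m_j$. By Lemma 7, on the good event,
$$\mathsf S\le\sqrt{\varphi(1)/K}\,\sum_{j,k}\sqrt{p_{jk}(m_j-2P_{j,k-1})}+O(K\sqrt\gamma)+o(1),$$
where the constant in $O(\cdot)$ is universal.

Write $m_j-2P_{j,k-1}=(m_j-P_{j,k-1}-P_{jk})+p_{jk}$, and note that
$$\sum_kp_{jk}(m_j-P_{j,k-1}-P_{jk})=P_{jK}(m_j-P_{jK}).$$
Apply the Cauchy–Schwarz inequality in $k$ and then in $j$. With $\bar p=\sum_jP_{jK}\le1/2$, this gives
$$\mathsf S\le\sqrt{\varphi(1)\,\bar p(1-\bar p)}+K^{-1/2}+O(K\sqrt\gamma)+o(1).\tag{12}$$

It remains to bound $\bar p$. Let $t=t_{n_*}$. Comparing $R(a_1)$ with $R(a_1\mp t)$ gives
$$G(\vartheta<a_1-t)\le\beta+E/t,\qquad G(\vartheta>a_1+t)\le1-\beta+E/t.$$
The mirror images hold at $a_2$. With one threshold, it follows that $\bar p\le\beta+E/t$.

With two thresholds, using the left side of $a_1$ and the right side of $a_2$ gives $\bar p\le2\beta+2E/t$. Using the two sides that face each other bounds $\bar p$ by the mass that lies between the thresholds and more than $t$ away from both. In either order of the thresholds, this mass is at most $1-2\beta+2E/t$.

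Thus $\bar p\le\beta_*+2E/t$ in all cases, and $E/t\to0$ in probability. The third claim follows from (7), (11) and (12). ∎

### B.8 Proof of Theorems 2 and 3

It suffices to treat one stratum. For the upper bound, we run the strata separately. For the lower bound, we use independent priors across strata, so that the other strata only supply independent randomness.

**Upper bounds.** For max-min gain and minimax regret, apply Theorem 8 to $\pm\theta$. For max-min, apply it to $2\mu_1-1$ and to $2\mu_0-1$, each with budget $N/2$, and take half the difference. The resulting variance bound is $\frac14(2+2)=1$ times the one in Theorem 8, up to a factor $1+o(1)$. The upper bound in Theorem 3 follows at once.

Write $\Delta'$ for the estimated quantity, and treat if $\hat\Delta\ge0$. By Lemma 1, the expected excess loss is at most $|\Delta'|$ times the probability of a wrong sign. Fix a large $B$. If $|\Delta'|\notin[\varepsilon/B,B\varepsilon]$, this product is at most $C\varepsilon/B$, using Chebyshev's inequality for large $|\Delta'|$.

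Otherwise, let $\bar s^2=(1+\gamma_0)\varphi(1)\kappa_\Gamma\varepsilon^2$. The summands of $\Sigma/\varepsilon$ are uniformly $o(1)$. So the central limit theorem bounds the probability of a wrong sign by $\Phi(-|\Delta'|/\bar s)+o(1)$, and the product is at most $c_*\bar s+o(\varepsilon)$. Let $B\to\infty$ and $\gamma_0\to0$.

**Lower bounds.** Consider a supply of independent coins. Coin $i$ has a visible label $\sigma_i\in\{-1,1\}$ and a bias drawn from $H_{\sigma_ih}$. Take any design with at most $N$ flips. Let $\psi^{(i)}$ denote the current value of $\psi$ for coin $i$. The design's own choice probabilities cancel, so the likelihood ratio of $h$ to $0$ is $\prod_i(1+h\sigma_i\psi^{(i)})$.

*Step 1: the realized information is bounded.* Fix $\gamma\in(0,1)$, and take $\iota$ from Lemma 12. Let $B=C/\underline t^2$ be a bound on $g^2$, and let $\bar n=\lceil B/(\gamma\iota)\rceil$. For one coin, put $w_n=\iota\min\{n,\bar n\}$. Since $\psi_T^2\le\psi_{T\wedge\bar n}^2+\gamma w_T$, Lemma 12 gives $\mathbb E_H\psi_T^2\le(1+\gamma)\mathbb E_Hw_T$.

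Both $\psi_T^2$ and $w_T$ are at most $CB$. Take $\lambda=c/B$ with $c$ small. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E_H\exp\{\lambda(\psi_T^2-(1+2\gamma)w_T)\}\le1-\lambda\gamma\,\mathbb E_Hw_T+C\lambda^2B\,\mathbb E_Hw_T\le1$$
for every $T\le N$. So the Snell envelope of this exponential starts at one.

Under $h=0$, each step of the design flips one coin, and the law of that flip depends only on the history of that coin. The product of the envelopes over coins is therefore a nonnegative supermartingale. Let $\mathcal I=(1+3\gamma)\iota N$. The $w$'s sum to at most $\iota N$, so
$$\mathbb P_{h=0}\Big(\sum_i(\psi^{(i)})^2\text{ ever reaches }\mathcal I\Big)\le e^{-\lambda\gamma\iota N}\le e^{-cL^3}.\tag{13}$$

*Step 2: a Gaussian limit.* Modify the experiment in two ways. First, halt the design if the sum of squares reaches $\mathcal I$. Second, if it never does, append independent observations $\psi'=\pm\sqrt B$, with probabilities $(1\pm h\sqrt B)/2$ and label $1$, until the sum of all squares reaches $\mathcal I$. Each appended observation has likelihood ratio $1+h\psi'$.

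The final sum of squares lies in $[\mathcal I,\mathcal I+B]$, and $B=o(\mathcal I)$. For $h=u/\sqrt{\mathcal I}$, the likelihood ratio is therefore
$$\exp\{uW_N-u^2/2+o(1)\},\qquad W_N=\mathcal I^{-1/2}\sum\sigma_i\psi^{(i)}.$$
The sum includes the appended observations, and the $o(1)$ is uniform over outcomes. Likelihood ratios have mean one, so $\mathbb E_{h=0}e^{uW_N}\to e^{u^2/2}$ for every real $u$. Thus $W_N\Rightarrow\mathcal N(0,1)$.

By (13) and contiguity, the design is halted with probability $o(1)$ for each $u$. So the testing and estimation bounds of Appendix A hold for the original design. Also,
$$1/\mathcal I=(1+o(1))\,\frac{\varphi(1)A\,\varepsilon^2}{(1+\gamma)(1+3\gamma)}.\tag{14}$$

*Step 3: embedding.* We use binary outcomes. By (8), zero is a $\beta$-quantile of $H_h$ when $\beta_*=\beta$. In that case, $\mathsf{lo}(\vartheta)=-(\Gamma-\Gamma^{-1})\mathbb E_{H_h}|\vartheta|/2$.

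For max-min, draw $2\mu_1-1\sim H_h$ and $2\mu_0-1\sim H_{-h}$ independently. Each site is then a pair of labeled coins.

For the other objectives, take $\mu_w=(1+(2w-1)\theta)/2$. An outcome in either arm is equivalent to a flip with bias $\theta$. A flip with bias $\pm a+(1-a)\vartheta$ can be simulated from a flip with bias $\vartheta$, by overwriting it with $\pm1$ with probability $a$.

- For gain with $\pi_0=0$, let $\theta=a+(1-a)\vartheta$ with $\vartheta\sim H_h$. Choose $a=O(\bar t)$ so that $\mathsf{lo}(\theta)=0$ at $h=0$. For $\pi_0=1$, change the sign of $\theta$.
- For regret, let $a=2\bar t$ and $\theta=-\sigma a+(1-a)\vartheta$. Here the label $\sigma$ is a fair sign, and $\vartheta\sim H_{\sigma h}$. Since $\omega>1-2\beta_*$, the points $-a$ and $a$ are $\beta$- and $(1-\beta)$-quantiles of $\theta$. Hence $\mathsf{lo}(\theta)=-(\Gamma-\Gamma^{-1})\{(1-a)\mathbb E_{H_h}|\vartheta|/4+\beta a\}<0$. The value $\mathsf{up}(\theta)>0$ is the negative of this expression with $-h$ in place of $h$.

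These distributions lie in $\mathcal P$ for large $N$. In each case, (8) shows that the contrast is linear in $h$, with
$$\Delta=-(1+o(1))(\Gamma-\Gamma^{-1})\,h/2.$$
Take $h=\pm u/\sqrt{\mathcal I}$, where $u$ attains $c_*$. The average excess loss over these two points is at least $(c_*-o(1))(\Gamma-\Gamma^{-1})/(2\sqrt{\mathcal I})$. The worst-case mean squared error over the family is at least $(1-o(1))(\Gamma-\Gamma^{-1})^2/(4\mathcal I)$.

Now let $\gamma\to0$ and $\omega\to1-2\beta_*$, so that $A/4\to\beta_*(1-\beta_*)$. Equations (7) and (14) give both lower bounds. ∎

### B.9 Proof of Theorem 4

For the upper bound, apply Lemma 10 with $\delta=1/2$ and $\zeta=C(L\log L/N)^{1/2}$ to each bound in the contrast. By Lemma 1, the excess loss of the plug-in policy is at most the estimation error.

For the lower bound, use the embedding of Appendix B.8. Given a prespecified design and the labels, the coins are independent and their numbers of flips $n_i$ are fixed. By Lemma 12, the second moment of the likelihood ratio is
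$$\prod_i\big(1+h^2\,\mathbb E_H\psi_{n_i}^2\big)\le\exp\{Ch^2N/(L\log L)\}.$$
Take $h=c(L\log L/N)^{1/2}=o(\underline t)$ with $c$ small. The laws under $\pm h$ are then within $1/2$ in total variation. Their contrasts have opposite signs and are of order $h$. ∎

## C Proofs of Technical Results

### C.1 Proof of Lemma 9

Given $S_n$, the first $n/2$ flips are a sample without replacement. So $x_{n/2}-x_n$ has conditional mean zero, and it exceeds $u$ in absolute value with probability at most $2e^{-nu^2/4}$. Ramps are $2$-Lipschitz and satisfy $0\le x_+-\rho_t(x)\le t$. This gives the first two bounds.

If $x_n\notin[t_n/2,4t_n]$, then $\rho_{t_n}$ and $\rho_{t_{n/2}}$ agree with one linear function within distance $t_n/2$ of $x_n$. Hence
$$|D_n|\le C\,\mathbb E\big[|x_{n/2}-x_n|\,\mathbb I\{|x_{n/2}-x_n|>t_n/2\}\mid S_n\big]\le Ct_ne^{-cM}.$$
The last claim is Hoeffding's inequality. ∎

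### C.2 Proof of Lemma 10

*Evaluating $R$.* In this proof only, take $M=C\log L$ with $C$ large. Use $\sigma=-1$ and the dyadic $n$ from about $M$ to about $CM/\zeta^2$. At the first level, average $B_n$, and at the others, average $D_n$, in each case over $\lceil Ct_n^2/\zeta^2\rceil$ coins.

By Lemma 9, $\sum_n\mathbb E_\vartheta D_n^2/t_n^2\le C+CLe^{-cM}\le C$. With suitable constants, we can therefore estimate $R(a)$ with root mean squared error $\zeta/2$, at cost $CL\log L\,\zeta^{-2}$. The sampling plan does not depend on $a$.

Let $\zeta_j=2^j\zeta$ for $0\le j\le j_*$, where $\zeta_{j_*}\in[1/2,1)$. An *evaluation of grade $j$* is the median of $C(j+\log(1/\delta))$ such estimates at accuracy $\zeta_j$. It is *accurate*, meaning within $\zeta_j$ of the truth, except with probability $\delta16^{-j}$.

*The search.* Start from $I=I_0$. In each round, let $a_1<a_2<a_3$ be the quartile points of $I$. For $j=j_*,\dots,0$ in turn, evaluate the three points at grade $j$.

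- If $\hat R(a_1)-\hat R(a_2)>4\zeta_j$, cut off the left quarter and end the round.
- Otherwise, if $\hat R(a_3)-\hat R(a_2)>4\zeta_j$, cut off the right quarter and end the round.

The search stops if grade $0$ gives no cut. It also stops if a round asks for grade $j$ after $q_j$ rounds have already used that grade. Here $k_j=1+\lceil\log_{4/3}(18\cdot2^j)\rceil$, $q_j=\sum_{i\le j}(2k_i+1)=O((j+1)^2)$, and $q_{-1}=0$. All the batches can be collected in advance, at the stated total cost.

*Analysis.* Let $d=\max\{R(a_1),R(a_3)\}-R(a_2)$, which lies in $[0,1/2]$. By convexity,
$$R(a_2)-\min\nolimits_IR\le2d,\qquad \max\nolimits_{I^{\rm mid}}R-\min\nolimits_IR\le3d.$$
Let $j$ be the highest grade with an inaccurate evaluation, and let $j=-1$ if there is none. A round that asks for a grade $i\ge\max\{j,0\}$ has $d\le12\zeta_i$.

Cuts at grades above $j$ preserve $\min_IR$. There are at most $q_j$ other cuts. Each of them keeps $a_2$, and so raises $\min_IR$ by at most $24\zeta_j$.

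We claim that the cap is never hit at a grade $i>j$. Consider the value of $R$ at the left endpoint minus $\min_IR$. This quantity never increases. By convexity, every left cut, correct or not, multiplies it by at most $3/4$. After a round that uses grade $i$ and makes a left cut at a grade above $j$, it lies in $(2\zeta,36\zeta_i]$. So there are at most $k_i$ such rounds, and the same holds on the right. At most $q_j+2k_i<q_i$ completed rounds have thus used grade $i$, which proves the claim.

It follows that the last round has $d\le12\zeta_{\max\{j,0\}}$. Each value $j\ge0$ has probability at most $3q_j\delta16^{-j}$. Summing over $j$ gives the two bounds on $I$.

To estimate $\mathsf{lo}(\vartheta)$, estimate $R$ at the midpoint of $I$ from one more batch, and estimate $\mathbb E\vartheta$ from $\lceil\zeta^{-2}\rceil$ single flips. ∎

### C.3 Proof of Lemma 11

Apply Lemma 10 with $\zeta=M\varepsilon$ and $\delta=1/L$. This costs $O(N/M)$. If $|I|\le\varepsilon/M$, output the midpoint of $I$.

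Otherwise, put a grid of spacing $w=|I|/(8M^2)$ on $I$. Let $R_w(a)$ be the average of $R$ over $[a-w,a+w]$, so that $R_w\ge R$ by convexity. Shrink $I^{\rm mid}$ by the factor $M^{-2}$ toward a minimizer of $R$ on $I$. The resulting interval has length $4w$, so it contains the whole window of some grid point. By convexity,
$$\min_{\rm grid}R_w\le\min\nolimits_IR+M^{-2}\big(\max\nolimits_{I^{\rm mid}}R-\min\nolimits_IR\big).$$
By Lemma 10, the right side exceeds $\min R$ by $O(\varepsilon/M)$ in $L^2$.

We output the grid point with the smallest estimate of $R_w(a)-R_w(a_0)$, where $a_0$ is a fixed grid point. There are $O(M^2)$ such differences. It suffices to estimate each with root mean squared error $O(\zeta')$, where $\zeta'=\varepsilon/M^3$.

Up to a known constant, each difference is $\mathbb Ef(\vartheta)$ for a function with $|f|\le|I|$ whose derivative is $1/w$-Lipschitz. Taylor's theorem gives
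$$\big|f(\bar Z_n)-\mathbb E[f(\bar Z_{n/2})\mid S_n]\big|\le\frac C{wn},\qquad \big|\mathbb E_\vartheta f(\bar Z_n)-f(\vartheta)\big|\le\frac C{wn}.$$
Telescope over dyadic $n$ from about $w^{-2}$ to about $\max\{w^{-2},(w\zeta')^{-1}\}$. At level $n$, use $\lceil M^4(w/\zeta')^2(nw^2)^{-3/2}\rceil$ coins. The bias is $O(\zeta')$ and the variance is $O(\zeta'^2)$. Since $w\ge\zeta'/8$, the cost is $O(M^4/\zeta'^2)$. Over the whole grid, the cost is $O(M^{12}/\varepsilon^2)=o(N)$. ∎

### C.4 Proof of Lemma 12

Write $\mathbb E_0$ and $\mathbb P_0$ for the fair coin. The measures $H$ and $\nu$ are symmetric, so we may use the symmetrized likelihood ratio
$$\lambda_n(\vartheta)=(1-\vartheta^2)^{n/2}\cosh(S_n\operatorname{artanh}\vartheta)\ge1-n\vartheta^2.$$
Let $\Lambda_n=\int\lambda_n\,dH\ge\omega$. Then $\psi_n=\Lambda_n^{-1}\int(\lambda_n-1)\,d\nu$ and $\mathbb E_H\psi_T^2=\mathbb E_0[\Lambda_T\psi_T^2]$.

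*Step 1: splitting the score.* Let $m\ge1$. If $n\vartheta^2\le m$, then $|\lambda_n-1|\le n\vartheta^2\cosh(2\sqrt m\,S_n/\sqrt n)$. This uses $|\operatorname{artanh}\vartheta|\le2|\vartheta|$ and the fact that $(\cosh y-1)/y^2$ increases in $|y|$. Also, $\nu(n\vartheta^2>m)\le\sqrt n/\ell$. Hence
$$\Big|\int(\lambda_n-1)\,d\nu-\int_{n\vartheta^2>m}\lambda_n\,d\nu\Big|\le\frac{2\sqrt{mn}}\ell\cosh\frac{2\sqrt m\,S_n}{\sqrt n}.$$
By the Cauchy–Schwarz inequality, the square of the second integral is at most $\Lambda_n\int_{n\vartheta^2>m}\lambda_n\,g\,d\nu$. Therefore $(\mathbb E_H\psi_T^2)^{1/2}\le\mathcal A^{1/2}+\mathcal B^{1/2}$, where
$$\mathcal A=\frac1{A\ell}\int_{\underline t\le|\vartheta|\le\bar t}\frac{F(|\vartheta|)}{|\vartheta|^3}\,\mathbb E_0\big[\lambda_T\,\mathbb I\{T\vartheta^2>m\}\big]\,d\vartheta,\qquad \mathcal B=\frac{4m}{\omega\ell^2}\,\mathbb E_0\Big[T\cosh\frac{4\sqrt m\,S_T}{\sqrt T}\Big].$$

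If $T=n$ is nonrandom, then $\mathcal A\le n/(A\ell m)$ and $\mathcal B\le Cmne^{8m}/\ell^2$. Taking $m=(\log\ell)/16$ proves the second claim.

*Step 2: stopping times.* Now hold $m$ fixed. Since $\mathbb E_0T\le\mathbb E_HT/\omega$, (3) gives $\mathcal B=O(\ell^{-2})\,\mathbb E_HT$.

For $\mathcal A$, group the values of $\vartheta$ by $n=\lfloor m/\vartheta^2\rfloor$. Only large $n$ occur, because $\bar t\to0$. On each group, the following hold.

- The event $T\vartheta^2>m$ is the event $T>n$, and optional stopping replaces $\lambda_T$ by $\lambda_n$.
- The integral of $|\vartheta|^{-3}$ is at most $1/m$.
- $F(|\vartheta|)\le F_n$, where $F_n=F(\sqrt{m/n})$ and $F_0=1$.
- With $b^2=m+1/m$ and any fixed $n_0$, we have $\lambda_n\le(1+o(1))e^{-m/2}\cosh(bS_n/\sqrt{n+n_0})$.

Hence
$$\mathcal A\le(1+o(1))\frac{e^{-m/2}}{A\ell m}\,\mathbb E_0\sum_{n<T}F_n\cosh\frac{bS_n}{\sqrt{n+n_0}}.$$
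The weights $F_n$ are nonincreasing, so they are a mixture of indicators of the form $\mathbb I\{n<j\}$. Apply (4) to each $T\wedge j$, with $1/m$ in place of $\gamma$. This gives
$$\mathcal A\le\frac{1+O(1/m)+o(1)}{2\varphi(1)A\ell}\sum_{n\ge0}F_n\,\mathbb P_0(T>n).$$

*Step 3: comparison with the cost.* We have $\Lambda_n\ge(1-1/m)F(1/\sqrt{mn})$. By the definition of $F$,
$$F_n^2-F(1/\sqrt{mn})^2\le(\log m)/\ell.$$
Since $F\ge\omega$, it follows that $\Lambda_n\ge(1-1/m-o(1))F_n$ uniformly in $n$. Therefore
$$\mathbb E_HT=\sum_{n\ge0}\mathbb E_0[\Lambda_n\mathbb I\{T>n\}]\ge(1-1/m-o(1))\sum_{n\ge0}F_n\,\mathbb P_0(T>n).$$
Choosing $m$ large and then $N$ large proves the first claim. ∎
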